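# Can One Identity Explain the Rank of Forward-Backward Representations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-backward (FB) representations factor the successor measures of a family of policies through a $d$-dimensional space. The main theoretical result of Zheng, Karegoudra Jayanth and Eysenbach (2026, Proposition 1) lists four properties of an exact factorization: three conditions on dimension and rank, and a pseudoinverse formula. We give a two-paragraph proof from a single matrix identity, with no preliminary lemma. It yields the three conditions under weaker hypotheses and determines exactly when the formula holds. The formula is true when $d$ equals the number of state-action pairs. For the intended latent space $\mathbb R^d$, it has counterexamples in every finite environment and every larger dimension. Inserting one projection makes it true in all dimensions.

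## 1 Introduction

Zero-shot reinforcement learning asks an agent to prepare for rewards that it has not yet seen. FB representations [11] do this by compressing each reward into a latent vector, which then selects a policy. Zheng et al. [13] study how much compression an exact representation allows. Their proof inverts a Bellman matrix, stacks the successor measures of all latents, compares the ranks of the stacks, and returns to the individual blocks. This paper asks:

> *How much of that argument does the Bellman equation already do for us?*

First, we substitute the factorization into the Bellman equation of a single latent. The result is a product equal to a nonzero multiple of the identity matrix, and all the rank conditions can be read off its factors. Second, we observe that the pseudoinverse formula projects the backward representation onto the row space of a forward representation. The formula therefore holds exactly when two subspaces coincide. Third, we show that these subspaces can differ. So the formula needs a qualification, and this is the only place where our statement departs from that of [13].

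## 2 Preliminary

This section fixes notation and records the statement to be proved. Appendix A discusses earlier work.

Consider a controlled Markov process (CMP) with finite nonempty state and action spaces $\mathcal S$ and $\mathcal A$, transition probabilities $p$, and discount $\gamma\in[0,1)$. Put $n=|\mathcal S\times\mathcal A|$. As in [13], $\rho$ is a probability vector on $\mathcal S\times\mathcal A$ with full support. We write $D=\operatorname{diag}(\rho)$.

**Successor measures.** A policy $\pi$ has the $n\times n$ transition matrix $P^\pi_{(s,a),(s',a')}=p(s'\mid s,a)\,\pi(a'\mid s')$ and the successor measure $M^\pi=(1-\gamma)\sum_{t\ge0}(\gamma P^\pi)^t$. Splitting off the term $t=0$ gives the Bellman equation

$$(I_n-\gamma P^\pi)\,M^\pi=(1-\gamma)I_n. \tag{1}$$

The Q-value of $\pi$ for a reward $r\in\mathbb R^n$ is $M^\pi r$. The optimal Q-value, with the same normalization, is $Q_r^\star$.

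**FB representations.** Let $\mathcal Z\subseteq\mathbb R^d$ be a nonempty set of latents. An FB pair consists of a backward matrix $B\in\mathbb R^{d\times n}$ and a forward matrix $F_z\in\mathbb R^{n\times d}$ for each $z\in\mathcal Z$. The policy $\pi_z$ is greedy for the vector $F_zz$, with ties broken by a fixed rule. We abbreviate $P_z=P^{\pi_z}$ and $M_z=M^{\pi_z}$. Stacking all the $F_z$ vertically gives $F_{\mathcal Z}$. Its rank is the dimension of the span of its rows, which makes sense for infinite $\mathcal Z$ as well.

**The statement of Zheng et al.** Proposition 1 of [13] has two hypotheses.

- **(Fit)** $F_zB=M_zD^{-1}$ for every $z\in\mathcal Z$.
- **(Adapt)** For every reward $r$, the latent $z_r=BDr$ lies in $\mathcal Z$, the policy $\pi_{z_r}$ is optimal, and $F_{z_r}z_r=Q_r^\star$.

It draws four conclusions.

- **(P1)** $d\ge n$.
- **(P2)** $n\le\operatorname{rank}F_{\mathcal Z}\le d$.
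- **(P3)** $\operatorname{rank}B=n$.
- **(P4)** $B=F_z^+M_zD^{-1}$ for every $z\in\mathcal Z$.

**Pseudoinverses.** Here $X^+$ is the Moore–Penrose inverse [8]. We use only that $X^+X$ is the orthogonal projector onto the row space $\operatorname{row}X$. Indeed, by definition $X^+X$ is symmetric and $XX^+X=X$, so $X^+X$ is idempotent and has the same kernel as $X$.

## 3 Understanding the Rank Conditions

We address three questions.

- §3.1 derives the rank conditions from the Bellman equation.
- §3.2 settles the status of the pseudoinverse formula.
- §3.3 compares the argument with earlier ones.

### 3.1 Why Must the Representations Have Full Rank?

Substituting $M_z=F_zBD$ into (1) gives

$$\boxed{(I_n-\gamma P_z)\,F_z\,B\,D=(1-\gamma)\,I_n.} \tag{2}$$

Applied to a reward, this reads $r=(1-\gamma)^{-1}(I_n-\gamma P_z)F_z\,z_r$. In words, any one forward matrix lets us decode every reward from its latent. The encoding therefore cannot lose a dimension.

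**Proposition 1 (Informal).** *The hypothesis (Fit) alone implies (P1), (P2) and (P3). Under it, (P4) holds if and only if the row space of every $F_z$ equals the column space of $B$. This is automatic when $d=n$.*

Appendix B.1 contains the formal statement and the whole proof.

### 3.2 Is the Pseudoinverse Formula Always Valid?

It is not. Take one state and one action, so that $n=1$, $M_z=D=1$ and $Q^\star_r=r$. On $\mathcal Z=\mathbb R^2$, set

$$B=\begin{pmatrix}1\\0\end{pmatrix},\qquad F_z=\begin{pmatrix}1&x\end{pmatrix}\quad\text{for } z=\begin{pmatrix}x\\y\end{pmatrix}.$$

Then $F_zB=1$, $z_r=(r,0)^\top$ and $F_{z_r}z_r=r$, so both hypotheses hold. Yet at the latent of the reward $r=1$,

$$F_z^+M_zD^{-1}=\begin{pmatrix}1/2\\1/2\end{pmatrix}\ne B.$$

The failure does not depend on the environment being trivial.

**Proposition 2 (Informal).** *In every finite CMP, each rank allowed by (P2) is attained by a pair satisfying both hypotheses. For every $d>n$, some such pair violates (P4).*

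The construction is in Appendix B.2. The proof in [13, Appendix C.1] establishes that $X=F_z^+M_zD^{-1}$ solves $F_zX=M_zD^{-1}$, and then identifies this solution with $B$. When $d>n$, the system has many solutions.

The remedy is to discard the part of $F_z$ that acts outside $\operatorname{col}B$. This changes neither the product $F_zB$ nor the Q-value predicted for any reward, because every $z_r$ lies in $\operatorname{col}B$.

**Corollary 1 (Corrected formula).** *Assume (Fit), and let $\Pi$ be the orthogonal projector onto $\operatorname{col}B$. Then, in every dimension,*

$$B=(F_z\Pi)^+M_zD^{-1}\qquad\text{for all }z\in\mathcal Z.$$

This is proved in Appendix B.1.

**Remark (Finite latent spaces).** Proposition 1 of [13] is worded for a finite $\mathcal Z$, while Appendix C.1 there explains that this is a notational stand-in for $\mathbb R^d$. Our proof also covers the literal wording. By (P3), the latents $z_r$ fill a subspace of dimension $n\ge1$, which no finite set contains. Thus (Fit) and (Adapt) are incompatible for finite $\mathcal Z$, and all four conclusions hold vacuously. Asking for (Adapt) only at rewards whose latents lie in $\mathcal Z$ does not rescue (P4): restrict the example above to $\mathcal Z=\{(0,0)^\top,(1,0)^\top\}$.

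### 3.3 What Makes This Proof Simpler?

The only earlier argument we know that addresses all four properties is the one in [13]. Its steps compare with ours as follows.

| Step in [13] | Here |
|---|---|
| Invert $I_n-\gamma P^\pi$ by a sup-norm estimate and deduce the rank of $M^\pi$ (their Lemma 1) | Not needed |
| Stack the successor measures and compute the rank of the stack | Not needed; one latent suffices |
| Combine rank inequalities for the stacks and let $\lvert\mathcal Z\rvert\to\infty$ | Read the ranks of $F_z$ and $B$ off (2) |
| Return to the blocks and find their ranks and column spaces | Already done by the previous step |
| Relate the pseudoinverse to $B$ | One projection, giving an equivalence |

The proof in [13] ends by checking (Adapt). Since that is a hypothesis, we do not count its omission as a saving.

A shorter route to (P1) was known before [13]: the successor measure is invertible, so it has no low-rank factorization [3, 12]. Compared with that remark, our saving is small. Equation (2) merges its two steps and supplies explicit one-sided inverses of both factors. The main gain is that this one identity organizes the entire proposition.

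## 4 Conclusion and Limitations

The rank conditions on exact FB representations say that a latent determines its reward, and the Bellman equation provides the decoder. The pseudoinverse formula expresses an additional alignment between the two representations. It is automatic in the smallest possible dimension and can always be arranged by a projection.

**Limitations.** We do not prove the unqualified formula (P4) for $\mathcal Z=\mathbb R^d$ with $d>n$, because it is false. Our results concern exact factorizations in finite CMPs. They do not address the other propositions of [13], its algorithm, or its experiments.

## Appendix A Related Work

**FB representations and their dimension.** Successor representations are due to Dayan [4]. Blier, Tallec and Ollivier [3, Section 6] study their forward-backward factorization and remark that it is never exact when the dimension is below the number of states. Touati, Rapin and Ollivier [12, Appendix D] note the same obstruction and attribute it to invertibility. The four-part statement is due to Zheng et al. [13], who take their invertibility lemma from [1]. We claim no novelty for (P1)–(P3) as facts. We know of no earlier correction of (P4).

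**Recovering rewards from values.** Reading the Bellman equation as a formula for the reward is a standard idea in reward learning [5, 6, 10]. Equation (2) applies it to FB, and the rearrangement (1) already appears in the proof of Lemma 1 of [13]. A quantitative relative is Ollivier's result [7, Proposition 6] that successor features built on $d$ independent features have mean squared Bellman gap $n-d$ under two models of random rewards.

**Constructing exact representations.** Touati and Ollivier [11, Proposition 6] prove that exact representations exist whenever $d\ge n$. Our Proposition 2 adapts their construction, which treats the latent as a reward and uses an optimal successor measure as the forward matrix; see also [2, Appendix A.2]. We add latent-dependent columns that $B$ does not see. Corollary 1 is in the spirit of their observation [11, Appendix B.2] that the dimension may be reduced to $\operatorname{rank}B$.

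## Appendix B Theoretical Analysis

### B.1 The Rank Conditions and the Pseudoinverse Formula

**Proposition 1.** *Let $\mathcal Z\subseteq\mathbb R^d$ be nonempty, finite or infinite, and suppose that $F_zB=M_zD^{-1}$ for every $z\in\mathcal Z$. Then, for every $z\in\mathcal Z$:*

1. *$\operatorname{rank}B=\operatorname{rank}F_z=n\le\operatorname{rank}F_{\mathcal Z}\le d$. In particular, (P1)–(P3) hold.*
2. *$B=F_z^+M_zD^{-1}$ if and only if $\operatorname{row}F_z=\operatorname{col}B$. In particular, (P4) holds when $d=n$.*

*Proof.* By the hypothesis and the Bellman equation (1),

$$(I_n-\gamma P_z)\,F_z\,B\,D=(1-\gamma)I_n.$$

The right side has rank $n$, so every factor on the left has rank at least $n$. Since $F_z$ has $n$ rows and $B$ has $n$ columns, both have rank exactly $n$. The stack $F_{\mathcal Z}$ contains $F_z$ and has $d$ columns, which proves part 1.

Next, $F_z^+M_zD^{-1}=F_z^+F_zB$ is obtained by projecting the columns of $B$ orthogonally onto $\operatorname{row}F_z$. It equals $B$ exactly when $\operatorname{col}B\subseteq\operatorname{row}F_z$. Both subspaces have dimension $n$, so inclusion means equality. When $d=n$, both are $\mathbb R^d$. ∎

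*Proof of Corollary 1.* Put $G=F_z\Pi$. Since $GB=F_zB$, equation (2) holds with $G$ in place of $F_z$, so $\operatorname{rank}G=n$. The rows of $G$ lie in the $n$-dimensional space $\operatorname{col}B$, and hence span it. Therefore $G^+M_zD^{-1}=G^+GB=B$. ∎

### B.2 Counterexamples in Every Environment

This subsection shows that the qualification of (P4) is necessary. Nothing in B.1 depends on it. We use one textbook fact [9, Chapter 6]: in a finite discounted Markov decision process, every policy $\pi$ that is greedy for $Q_r^\star$ is optimal and satisfies $M^\pi r=Q_r^\star$.

**Proposition 2.** *Fix a finite CMP, a full-support $\rho$, and integers $d\ge n$ and $0\le k\le d-n$. There is an FB pair on $\mathcal Z=\mathbb R^d$ that satisfies (Fit) and (Adapt) and has $\operatorname{rank}F_{\mathcal Z}=n+k$. If $k\ge1$, the matrix $F_z^+M_zD^{-1}$ takes different values at the latents of two rewards, so (P4) fails.*

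*Proof.* **Construction.** For $z\in\mathbb R^d$, let $u(z)\in\mathbb R^{d-n}$ consist of the first $k$ coordinates of $z$, followed by zeros. With $\mathbf 1\in\mathbb R^n$ the all-ones vector, put

$$B=\begin{pmatrix}D^{-1}\\0\end{pmatrix}\in\mathbb R^{d\times n},\qquad L_z=\begin{pmatrix}I_n&\mathbf 1\,u(z)^\top\end{pmatrix}\in\mathbb R^{n\times d}.$$

Regard $L_zz$ as a reward. Let $\sigma_z$ be the policy greedy for $Q^\star_{L_zz}$ under the fixed tie-breaking rule, and set $F_z=M^{\sigma_z}L_z$.

**Checking the hypotheses.** We have $F_zz=M^{\sigma_z}L_zz=Q^\star_{L_zz}$, so $\pi_z=\sigma_z$. Now $L_zB=D^{-1}$ gives (Fit). A reward $r$ has latent $z_r=(r,0)$, so $L_{z_r}z_r=r$. Hence $F_{z_r}z_r=Q^\star_r$ and $\pi_{z_r}$ is optimal, which is (Adapt).

**Computing the row spaces.** We have $\operatorname{row}F_z\subseteq\operatorname{row}L_z$, and equality follows because $\operatorname{rank}F_z=n$ by Proposition 1. The rows of $L_z$ are $(e_i,u(z))$ for $1\le i\le n$, where $e_i$ are the standard basis vectors of $\mathbb R^n$. At $z=0$ they span $\mathbb R^n\times\{0\}=\operatorname{col}B$. As $z$ varies, they span exactly the first $n+k$ coordinate directions. Thus $\operatorname{rank}F_{\mathcal Z}=n+k$.

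Finally, let $k\ge1$. At the latent of $r=\mathbf 1$ we have $u(z_r)\ne0$, so $\operatorname{row}F_{z_r}\ne\operatorname{col}B$. By Proposition 1, the matrix $F_{z_r}^+M_{z_r}D^{-1}$ equals $B$ for $r=0$ and differs from $B$ for $r=\mathbf 1$. ∎
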